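\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}{\overline{m}}
\DeclareMathOperator{\Ent}{Ent}

\title{Attractive couplings and a sharp CFL condition for the entropic discretization of second-order mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
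Benamou, Carlier, Di Marino and Nenna proved that the entropic time discretization of quadratic second-order mean-field games $\Gamma$-converges when the local running cost $\int L(\rho)$ has a convex nonnegative integrand. We find how far this extends. Let $L$ be lower semicontinuous, with $L(0)=0$ and $L(s)\ge -Cs$ near $0$. If $L(s)\ge -Cs\log s$ for large $s$, the scheme converges, without any convexity. Otherwise every discrete problem with at least two time steps is unbounded below, even when the continuous problem is not.

We then take $L(s)=-\kappa s^p$, $p>1$, a bounded continuous terminal cost, a time step $h$, and a lattice $\delta\Z^d$ that resolves the heat kernel. The outcome is decided by the difference $\kappa h\delta^{-d(p-1)}-\log((2\pi h)^{d/2}\delta^{-d})$. If it stays below a negative constant, the scheme converges. If it stays above a positive constant, discrete minimizers put almost all the mass on one site at almost all time steps.
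\end{abstract}

\textbf{Keywords:} Mean-field games, focusing couplings, entropy minimization, $\Gamma$-convergence, CFL condition.

\medskip
\textbf{MS Classification:} 49N80, 49J45, 65K10.

\section{Introduction}

In the theory of Lasry and Lions \cite{LL}, the mean-field game with diffusion, quadratic Hamiltonian and local coupling $L'(\rho)$ is formally the optimality system of
\begin{equation}\label{mfg}
\inf\Big\{\int_0^T\!\!\int_{\R^d}\Big(\frac{|v|^2}{2}\rho+L(\rho)\Big)+G(\rho_T)\ :\
\partial_t\rho-\tfrac12\Delta\rho+\mathrm{div}(\rho v)=0,\ \rho|_{t=0}=\rho_0\Big\}.
\end{equation}
Benamou, Carlier, Di Marino and Nenna \cite{BCDN} wrote \eqref{mfg} as an entropy minimization on path space and discretized it by charging the running cost only at multiples of $h=T/N$. They proved $\Gamma$-convergence for convex $L\ge0$, which describes agents who avoid crowds. For computations, they sampled the heat kernel on a grid and applied the Sinkhorn algorithm.

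Our aim is to determine which local couplings this discretization can handle. The continuous problem tolerates a great deal of attraction. For $L(s)=-\kappa s^p$ with $\kappa>0$ and $1<p<1+2/d$, Cirant and Tonon \cite{CT} showed, on the torus, that it has minimizers and that these give weak solutions of the game. See \cite{Cirant} for the stationary case and \cite{CG} for non-existence under stronger attraction.

We show that the time discretization has a different critical growth, the same in every dimension. Under the mild assumptions of Section \ref{sec-prel}, the scheme converges if the negative part of $L$ is $O(s\log s)$ at infinity. No convexity or upper bound on $L$ is needed, and the limit contains $L$ itself rather than its convex envelope. If the growth condition fails, the discrete infimum is $-\infty$ for every $N\ge2$ (Theorem \ref{thm-time}). In particular, no focusing power is admissible.

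A space grid $\delta\Z^d$ bounds the density and so hides this collapse, but it does not always prevent it. Take $L(s)=-\kappa s^p$, a bounded continuous $G$, and a grid with $\delta^2\log N\le h$. A population which stays on one site for one time step gains $g_N$ and pays the entropy $\lambda_N$, where
\begin{equation}\label{glambda}
g_N:=\kappa h\,\delta^{-d(p-1)},\qquad \lambda_N:=\log\frac{(2\pi h)^{d/2}}{\delta^d}.
\end{equation}
Our main result (Theorem \ref{thm-cfl}) is that this one competitor gives the exact threshold. The scheme converges if $\limsup(g_N-\lambda_N)<0$, and its minimizers collapse onto single sites if $\liminf(g_N-\lambda_N)>0$. With $\alpha=d(p-1)<2$, the critical time step is thus, to leading order,
\[
h\sim\frac{d(2-\alpha)}{2\kappa}\,\delta^{\alpha}\log\frac1\delta .
\]
Refining the space grid too quickly therefore destroys convergence. There is also a second threshold (Theorem \ref{thm-local}). At measures of finite energy, the $\Gamma$-limit is correct as long as $g_N/\lambda_N$ is bounded, and it is $-\infty$ when $g_N/\lambda_N\to\infty$. These results concern the discrete minimization problems, not the iterations used to solve them. We do not treat the window $g_N-\lambda_N\to0$.

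The continuous theory rests on the Fisher information and the Gagliardo--Nirenberg inequality. The discrete energy controls no derivative of the marginals. Instead, we compare each marginal, in relative entropy, with the heat flow of the marginal $n$ steps earlier, for all $n$. This recovers the exponent $1+2/d$ for densities up to order $h^{-d/2}$, and an $s\log s$ bound above that level.

The closest extension of \cite{BCDN} that we know is due to De Pascale and Nenna \cite{DN}, who treat nonconvex but nonnegative nonlocal interactions. Like them, we build a recovery sequence by choosing the sampling times. Rates for the time discretization with prescribed marginals are obtained in \cite{YKS,TWZ}. The convergence results for finite differences in \cite{AP,BLP} concern couplings that are monotone or bounded below. We know of no earlier convergence result for the entropic scheme with a superlinear attractive local cost. The collapse mechanism has two classical analogues: the path collapse of the time-sliced Coulomb path integral \cite[Chapter 12]{Kleinert}, and the energy--entropy balance of pinning models \cite{Giacomin}.

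Section \ref{sec-prel} states the assumptions. Section \ref{sec-disc} introduces the discrete problems and the entropy estimates. Section \ref{sec-gamma} deals with discretization in time, and Section \ref{sec-cfl} with discretization in time and space.

\section{Preliminaries}\label{sec-prel}

Spaces of probability measures carry the narrow topology, and we identify a measure with its density when it has one. We write $H(\cdot|\cdot)$ for the relative entropy, $\Ent(\rho)=\int\rho\log\rho$, and $P_t(z)=(2\pi t)^{-d/2}e^{-|z|^2/2t}$. We use the standard properties of $H$ (see \cite{DE}): the chain rule, convexity, joint lower semicontinuity, decrease under push-forward, Pinsker's inequality, and
\begin{equation}\label{entineq}
\int\varphi\dd\mu\le H(\mu|\nu)+\log\int e^{\varphi}\dd\nu .
\end{equation}

Throughout, with $L^-=\max(-L,0)$, we assume that
\begin{itemize}
\item $\rho_0\in\PP(\R^d)$ has finite second moment and finite entropy;
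\item $L:[0,\infty)\to(-\infty,+\infty]$ is lower semicontinuous, $L(0)=0$, and $L^-(s)\le Cs$ for $s\in[0,1]$;
\item $G:\PP(\R^d)\to[0,+\infty]$ is lower semicontinuous, and is finite at some $\nu_*$ with finite second moment and finite entropy.
\end{itemize}
Hard congestion and prescribed final densities are thus allowed. We call $L$ \emph{subcritical} if
\begin{equation}\label{subcrit}
L^-(s)\le C(s+s^q)\quad\text{for all $s\ge0$ and some } q\in(1,1+2/d).
\end{equation}

Let $\Omega=C([0,T],\R^d)$, and let $W\in\PP(\Omega)$ be the law of Brownian motion with initial law $\rho_0$. Let $\A$ be the set of $Q\in\PP(\Omega)$ whose time marginals $Q_t$ satisfy $Q_0=\rho_0$. The \emph{energy} of $Q$ is $\E(Q):=H(Q|W)$. When it is finite, each $Q_t$ has a density $\rho_t$, and we set
\[
\J(Q):=\E(Q)+\int_0^T\!\!\int_{\R^d}L(\rho_t(x))\dd x\dd t+G(Q_T).
\]
Otherwise $\J(Q):=+\infty$. Here and below, $\infty-\infty=+\infty$. By \cite[Corollary 4.7]{BCDN}, the problem $V:=\inf_{\A}\J$ is the Lagrangian form of \eqref{mfg}.

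\section{Discretization}\label{sec-disc}

\subsection{The discrete problems}

Let $N\ge2$ and $h=T/N$. We treat two settings together. In the first, $\delta=0$, the state space is $X=\R^d$, and $\Leb_\delta$ is the Lebesgue measure. In the second, $\delta=\delta_N>0$, $X=\delta\Z^d$, and $\Leb_\delta$ is $\delta^d$ times the counting measure. In that case we always assume
\begin{equation}\label{resol}
\delta^2\log N\le h .
\end{equation}
Densities, integrals and convolutions on $X$ refer to $\Leb_\delta$. We write $[y]$ for the site $x$ whose cell $x+[-\delta/2,\delta/2)^d$ contains $y$, with $[y]=y$ if $\delta=0$. Let $\rho_0^N$ be the image of $\rho_0$ under $[\cdot]$.

Set $\Theta:=\int_XP_h$ and $K:=P_h/\Theta$, and let $K_n$ be the $n$-fold convolution of $K$. Let $W^N\in\PP(X^{N+1})$ be the law of the random walk with initial law $\rho_0^N$ and step density $K$. Let $\A^N$ be the set of plans $\gamma\in\PP(X^{N+1})$ whose marginals $\mu_0,\dots,\mu_N$ satisfy $\mu_0=\rho_0^N$. Define $\E^N(\gamma):=H(\gamma|W^N)$ and
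\[
\J^N(\gamma):=\E^N(\gamma)+h\sum_{k=1}^{N-1}\int_XL(\mu_k)+G(\mu_N),\qquad V^N:=\inf_{\A^N}\J^N,
\]
with $\J^N(\gamma)=+\infty$ if $\E^N(\gamma)=+\infty$.

Up to the additive constant $\Ent(\rho_0^N)-N\log\Theta$, this is the functional (5.1) of \cite{BCDN}, which uses the unnormalized kernel. By Poisson summation, $\Theta\ge1+e^{-2\pi^2h/\delta^2}$ on the lattice. So \eqref{resol} is needed, up to a constant factor, for $N\log\Theta$ to vanish.

We view a plan as an element of $\PP(\Omega)$ by affine interpolation between the times $kh$. This gives a meaning to $\gamma^N\to Q$. Such convergence implies
\begin{equation}\label{margconv}
\mu^N_{k_N}\to Q_t\quad\text{whenever } k_Nh\to t,
\end{equation}
because $(t,\omega)\mapsto\omega(t)$ is continuous. Sequences may be indexed by any infinite set of integers $N$.

\begin{defi}\label{defconv}
The scheme \emph{converges} if the following hold.
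\begin{itemize}
\item[(C1)] If $\limsup\J^N(\gamma^N)<\infty$, then $\limsup\E^N(\gamma^N)<\infty$.
\item[(C2)] If $\gamma^N\to Q$, then $\liminf\J^N(\gamma^N)\ge\J(Q)$.
\item[(C3)] For each $Q\in\A$ there are $\gamma^N\to Q$ with $\limsup\J^N(\gamma^N)\le\J(Q)$.
\end{itemize}
\end{defi}

Conditions (C2) and (C3) are $\Gamma$-convergence. Together with (C1) and Lemma \ref{lem-compact} below, they give $V^N\to V$. If $V$ is finite, they also show that plans with $\J^N(\gamma^N)\le V^N+o(1)$ converge along subsequences to minimizers of $\J$, with strong $L^1$ convergence of the densities.

\begin{lem}\label{lem-kernel}
One has $1\le\Theta\le1+CN^{-9}$, and $K_n=(1+O(N^{-8}))P_{nh}$ uniformly on $X$ and in $1\le n\le N$. The interpolated walk $S^N$ with step density $K$, started at $0$, converges in law to Brownian motion. In particular $W^N\to W$.
\end{lem}

\begin{proof}
If $\delta=0$, then $\Theta=1$ and $K_n=P_{nh}$. If $\delta>0$, Poisson summation and \eqref{resol} give, for $a\ge h/2$ and $c\in\R^d$,
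\[
\int_XP_a(\cdot-c)=\sum_{j\in\Z^d}e^{-2\pi^2a|j|^2/\delta^2}\cos(2\pi j\cdot c/\delta)=1+O(N^{-\pi^2}).
\]
This proves the bounds on $\Theta$. The estimate on $K_n$ follows by induction from
\[
P_{nh}(x-y)P_h(y)=P_{(n+1)h}(x)\,P_{nh/(n+1)}\big(y-\tfrac{x}{n+1}\big).
\]
The coordinates of a step are independent and centered. Since $\delta/\sqrt h\to0$, they have variance $(1+o(1))h$ and fourth moment $O(h^2)$. The invariance principle for triangular arrays \cite{Prokhorov} then gives the convergence of $S^N$.
\end{proof}

\subsection{Entropy bounds on the marginals}

Let $\gamma\in\A^N$ have finite energy. By the chain rule, $\E^N(\gamma)=\sum_{k=1}^NE_k$, where
\[
E_k:=\int H\big(\gamma(\mathrm{d}x_k|x_0,\dots,x_{k-1})\,\big|\,K(\cdot-x_{k-1})\Leb_\delta\big)\dd\gamma\ge0 .
\]
For $j<k$, compare the law of $(x_0,\dots,x_k)$ under $\gamma$ with the law that follows $\gamma$ up to step $j$ and the free walk afterwards. Projecting on $x_k$ gives
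\begin{equation}\label{window}
H(\mu_k|K_{k-j}*\mu_j)\le E_{j+1}+\dots+E_k .
\end{equation}
We set
\[
b:=(2\pi h)^{-d/2},\qquad \sigma:=2e^2b,\qquad \E^N_\flat(\gamma):=\sum_{k=1}^N\min(1,E_k).
\]

\begin{lem}\label{lem-levels}
For $1\le k\le N$,
\begin{equation}\label{high}
\int_{\{\mu_k>\sigma\}}\mu_k\Big(\log\frac{\mu_k}{b}-1\Big)\le E_k .
\end{equation}
If $1<q<1+2/d$, $M\ge1$ and $N$ is large, then, with $C=C(d,q)$,
\begin{equation}\label{moderate}
h\sum_{k=1}^N\int_{\{M<\mu_k\le\sigma\}}\mu_k^q\le CM^{q-1-2/d}\big(1+\E^N_\flat(\gamma)\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\mu,\nu$ be probability densities with $\nu\le\beta$. The function $\mu\log(\mu/\nu)-\mu+\nu$ is nonnegative, integrates to $H(\mu|\nu)$, and decreases in $\nu$ for $\nu\le\mu$. Hence
\begin{equation}\label{pointwise}
H(\mu|\nu)\ge\int_{B}\mu\Big(\log\frac\mu\beta-1\Big)\quad\text{for every Borel set } B\subset\{\mu>\beta\}.
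\end{equation}
Since $K\le b$, \eqref{high} follows from \eqref{window} with $j=k-1$.

For large $N$, Lemma \ref{lem-kernel} gives $K_n\le2bn^{-d/2}$. Use this value of $\beta$ in \eqref{pointwise}, with $B=\{\mu_k>e^2\beta\}$. As $\mu_k$ has mass one, we obtain for $k\ge n$
\[
\mu_k(\{\mu_k>\sigma n^{-d/2}\})\le\min\Big(1,\sum_{i=k-n+1}^kE_i\Big)\le\sum_{i=k-n+1}^k\min(1,E_i).
\]
For $k<n$ we bound the left side by $1$. Given $0<s\le\sigma$, choose $n=\lceil(\sigma/s)^{2/d}\rceil$. Then $\sigma n^{-d/2}\le s$ and $nh\le Cs^{-2/d}$. Summing over $k$ yields
\[
U(s):=h\sum_{k=1}^N\mu_k(\{\mu_k>s\})\le nh\big(1+\E^N_\flat(\gamma)\big)\le Cs^{-2/d}\big(1+\E^N_\flat(\gamma)\big).
\]
The left side of \eqref{moderate} vanishes if $M\ge\sigma$. Otherwise it is at most $M^{q-1}U(M)+(q-1)\int_M^\sigma s^{q-2}U(s)\dd s$, and the claim follows.
\end{proof}

Given $\gamma^N$, let $\rho^N_t$ be the density of $\mu^N_k$ for $t\in((k-1)h,kh]$. If $\delta>0$, extend it to $\R^d$ as a constant on each cell.

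\begin{lem}\label{lem-compact}
Let $\E^N(\gamma^N)\le\overline E<\infty$. Then $(\gamma^N)$ is precompact in $\PP(\Omega)$. If $\gamma^N\to Q$, then $Q\in\A$, $\E(Q)\le\liminf\E^N(\gamma^N)$, and $\rho^N\to\rho$ strongly in $L^1((0,T)\times\R^d)$.
\end{lem}

\begin{proof}
By \eqref{entineq}, $\gamma^N(B)\le(\overline E+\log2)/\log(1/W^N(B))$ for Borel sets $B$. So the tightness of $(W^N)$ implies that of $(\gamma^N)$. The bound on $\E(Q)$ is the joint lower semicontinuity of $H$, and $Q\in\A$ by \eqref{margconv}.

Fix $\tau\in(0,T)$ and put $n=\lfloor\tau/h\rfloor$. For $t>\tau$ and $k=\lceil t/h\rceil$, let $\nu^N_t$ be the density $K_n*\mu^N_{k-n}$, extended to $\R^d$ as above. Pinsker's inequality and \eqref{window} give
\begin{equation}\label{pinsker}
\int_\tau^T\|\rho^N_t-\nu^N_t\|_{L^1}^2\dd t\le2nh\overline E\le2\tau\overline E .
\end{equation}
By Lemma \ref{lem-kernel} and \eqref{margconv}, $\nu^N_t\to P_\tau*\rho_{t-\tau}$ pointwise, hence in $L^1(\R^d)$ by Scheff\'e's lemma. Also $\rho^N_t\to\rho_t$ narrowly. By lower semicontinuity of the total variation and Fatou's lemma, \eqref{pinsker} also holds for $\rho_t-P_\tau*\rho_{t-\tau}$. The triangle inequality and dominated convergence now give
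\[
\limsup_N\int_0^T\|\rho^N_t-\rho_t\|_{L^1}\dd t\le2\tau+2(2T\tau\overline E)^{1/2}.
\]
Let $\tau\to0$.
\end{proof}

\section{$\Gamma$-convergence and collapse in discrete time}\label{sec-gamma}

\subsection{Lower bounds}

This subsection applies to both settings. The only part of the cost that \eqref{moderate} does not control is the gain from densities above $\sigma$,
\[
A_k:=h\int_{\{\mu_k>\sigma\}}L^-(\mu_k),\qquad 1\le k\le N .
\]

\begin{lem}\label{lem-lower}
Let $L$ be subcritical. For $M\ge1$ there are constants $c_M$ and $\eta_M$, with $\eta_M\to0$ as $M\to\infty$, such that $L^-(s)\le c_Ms$ on $[0,M]$ and, for large $N$ and every $\gamma\in\A^N$ of finite energy,
\begin{gather}
h\sum_{k=1}^N\int_{\{\mu_k>M\}}L^-(\mu_k)\le\eta_M\big(1+\E^N_\flat(\gamma)\big)+\sum_{k=1}^NA_k,\label{tail}\\
\J^N(\gamma)\ge\E^N(\gamma)-\sum_{k=1}^NA_k-\eta_M\big(1+\E^N_\flat(\gamma)\big)-c_MT.\label{lower}
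\end{gather}
Moreover $\iint L^-(\rho)\le c_MT+\eta_M(1+\E(Q))$ whenever $\E(Q)<\infty$. In particular $V>-\infty$.
\end{lem}

\begin{proof}
By \eqref{subcrit} we may take $c_M=C(1+M^{q-1})$, and $L^-(s)\le2Cs^q$ for $s\ge1$. So \eqref{moderate} gives \eqref{tail}, and \eqref{lower} follows since $G\ge0$.

For the last claim, take $\delta=0$ and let $\gamma^N$ be the law of $(\omega(kh))_k$ under $Q$. Then $\E^N(\gamma^N)\le\E(Q)$ and $\gamma^N\to Q$. By Lemma \ref{lem-compact}, $\rho^N\to\rho$ almost everywhere along a subsequence. Since $\sigma\to\infty$, Fatou's lemma in \eqref{moderate} gives $\iint_{\{\rho>M\}}\rho^q\le CM^{q-1-2/d}(1+\E(Q))$.
\end{proof}

\begin{prop}\label{prop-liminf}
Let $L$ be subcritical. Let the plans $\gamma^N$ have finite energies and satisfy $\sum_kA_k\le\theta_N\E^N(\gamma^N)$ with $\theta_N\to0$. Then $\J^N(\gamma^N)\ge\frac12\E^N(\gamma^N)-C$ for large $N$. If also $\gamma^N\to Q$, then $\liminf\J^N(\gamma^N)\ge\J(Q)$.
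\end{prop}

\begin{proof}
The first claim is \eqref{lower} with $\eta_M\le1/4$. For the second, we may therefore pass to a subsequence which realizes the lower limit and has energies bounded by some $\overline E$. By Lemma \ref{lem-compact}, we may assume that $\rho^N\to\rho$ almost everywhere.

Set $L_M(s):=\max(L(s),-c_Ms)$. Then $L_M\ge L\ge L_M-L^-\mathbf 1_{\{s>M\}}$. The function $L_M(s)+c_Ms$ is nonnegative and lower semicontinuous, and each $\rho^N_t$ has mass one. Fatou's lemma and \eqref{tail} thus give
\[
\liminf_N\int_0^{T-h}\!\!\int_{\R^d}L(\rho^N)\ge\int_0^T\!\!\int_{\R^d}L(\rho)-\eta_M(1+\overline E).
\]
The integral on the left is the discrete running cost. Let $M\to\infty$, and add the lower bounds for the energy and for $G$.
\end{proof}

\subsection{The threshold $s\log s$}

The recovery sequence of \cite{BCDN} averages in time, which uses convexity. We sample at slightly shifted times instead.

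\begin{lem}\label{lem-recovery}
If $\delta=0$ and $L$ is subcritical, then {\rm(C3)} holds.
\end{lem}

\begin{proof}
We may assume $\J(Q)<\infty$, since otherwise any sampling of $Q$ will do. By Lemma \ref{lem-lower}, $f(t):=\int L(\rho_t)$ belongs to $L^1(0,T)$. Put
\[
I_N(a):=h\sum_{k=1}^{N-1}f(kh-a),\qquad \eps_N:=\frac1h\int_0^h\Big|I_N(a)-\int_0^Tf\Big|\dd a .
\]
Then $\eps_N\to0$. Indeed, this is clear for continuous $f$, and $\eps_N\le2\|f\|_{L^1}$ in general. Let $r_N:=\sqrt{\eps_N}+1/N$. For large $N$ we can choose $a=a_N\in(0,r_Nh)$ with $|I_N(a)-\int f|\le\sqrt{\eps_N}$.

Set $t_0=0$, $t_N=T$, and $t_k=kh-a$ for $0<k<N$. Let $\gamma^N$ and $\widetilde W^N$ be the laws of $(\omega(t_k))_k$ under $Q$ and $W$. Then $\gamma^N\to Q$, the running cost of $\gamma^N$ is $I_N(a)$, and $\mu^N_N=Q_T$. Also $H(\gamma^N|\widetilde W^N)\le\E(Q)$.

The measures $\widetilde W^N$ and $W^N$ differ only in the variances of the first and last steps, which are $h-a$ and $h+a$ under $\widetilde W^N$. Therefore
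\[
\log\frac{\mathrm d\widetilde W^N}{\mathrm dW^N}\le\frac d2\log\frac1{1-r_N}+r_N\frac{|x_N-x_{N-1}|^2}{2(h+a)} .
\]
By \eqref{entineq} with $\nu=\widetilde W^N$,
\[
\int\frac{|x_N-x_{N-1}|^2}{4(h+a)}\dd\gamma^N\le\E(Q)+\frac d2\log2 .
\]
Hence $\E^N(\gamma^N)\le\E(Q)+O(r_N)$, which completes the proof.
\end{proof}

\begin{thm}\label{thm-time}
Let $\delta=0$ and
\[
\Lambda:=\limsup_{s\to\infty}\frac{L^-(s)}{s\log s}\in[0,+\infty].
\]
\begin{itemize}
\item[(i)] For each $N\ge2$, one has $V^N>-\infty$ if $h\Lambda<1$, and $V^N=-\infty$ if $h\Lambda>1$.
\item[(ii)] If $\Lambda<\infty$, the scheme converges.
\end{itemize}
In particular, if $L$ is subcritical and $\Lambda=\infty$, then $V>-\infty$ but $V^N=-\infty$ for all $N\ge2$.
\end{thm}

\begin{proof}
(i) If $h\Lambda<1$, there is $s_1\ge\sigma$ such that $hL^-(s)\le s(\log(s/b)-1)$ for $s>s_1$. On $[0,s_1]$ we have $L^-(s)\le C_Ns$, by lower semicontinuity and the assumption near $0$. So \eqref{high} gives $\J^N\ge-C_NT$.

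Now let $h\Lambda>1$. For $s\ge1$, let $u_s$ be the uniform density on the centered ball of volume $1/s$, and take $\gamma=\rho_0\otimes u_s^{\otimes(N-1)}\otimes\nu_*$. Its second moments are bounded independently of $s$, so $\E^N(\gamma)\le(N-1)\log s+C_N$. Since $\int L(u_s)=L(s)/s$,
\[
\J^N(\gamma)\le(N-1)\Big(\log s+h\frac{L(s)}s\Big)+C_N+G(\nu_*).
\]
The right side tends to $-\infty$ along a suitable sequence $s\to\infty$.

(ii) Here $L^-(s)\le Cs(1+\log^+s)$, so $L$ is subcritical. For large $N$ we have $b\ge1$. If $s>\sigma$, then $\log(s/b)-1\ge1$, and hence
\[
1+\log s\le(3+\log b)\big(\log(s/b)-1\big).
\]
By \eqref{high}, every plan of finite energy satisfies $A_k\le Ch(3+\log b)E_k$. Since $h\log b\to0$, Proposition \ref{prop-liminf} gives (C1) and (C2). Lemma \ref{lem-recovery} gives (C3).
\end{proof}

\begin{rem}
Minimizing over plans with given marginals produces the Eulerian functionals of \cite{BCDN}, by Corollaries 3.5 and 4.7 there. For $\Lambda<\infty$, these also $\Gamma$-converge for the uniform Wasserstein convergence used in that paper. The lower bound follows from (C1), (C2) and Lemma \ref{lem-compact}. The upper bound holds because our recovery sequence has marginals $Q_{t_k}$ with $|t_k-kh|\le h$. Wasserstein-continuous costs are continuous perturbations and can be added. A convex local terminal cost agrees on densities with its lower semicontinuous envelope \cite[Theorem 2.34]{AFP}. Thus \cite[Theorem 4.3]{BCDN} is a special case with $\Lambda=0$.
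\end{rem}

\section{Space discretization and the CFL condition}\label{sec-cfl}

From now on $\delta>0$ satisfies \eqref{resol}, $L(s)=-\kappa s^p$ with $\kappa>0$ and $p>1$, and $G$ is bounded and continuous. Write $g=g_N$ and $\lambda=\lambda_N$ for the quantities in \eqref{glambda}, and $\alpha=d(p-1)$. By \eqref{resol}, $\lambda\to\infty$. Moreover
\begin{equation}\label{gvslambda}
g=\kappa(2\pi)^{-\alpha/2}\,h^{1-\alpha/2}\,e^{(p-1)\lambda}.
\end{equation}
Hence $g/\lambda\to\infty$ if $p\ge1+2/d$. In other words, $L$ is subcritical whenever $g/\lambda$ is bounded.

\subsection{The cost of concentration}

For a plan of finite energy, let $m_k(x):=\delta^d\mu_k(x)$ be the mass of the site $x$ at step $k$. Put
\[
\mb_k:=\max_xm_k(x),\qquad \Pi_k:=\sum_xm_k(x)^p,\qquad m_*:=\sigma\delta^d=2e^{2-\lambda}.
\]
Then
\[
h\int_XL(\mu_k)=-g\,\Pi_k,\qquad A_k=g\sum_{m_k(x)>m_*}m_k(x)^p .
\]
Since $\delta^dK\le e^{-\lambda}$, one free step puts mass at most $e^{-\lambda}$ on each site.

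\begin{lem}\label{lem-spread}
Fix $r\in(0,1]$ and $\eps>0$. For large $N$, uniformly in the plan and in $k$, the condition $\mb_k\le r$ implies
\[
\frac\lambda gA_k\le(r^{p-1}+\eps)E_k .
\]
\end{lem}

\begin{proof}
Inequality \eqref{high} reads
\[
\sum_{m_k(x)>m_*}m_k(x)\big(\log m_k(x)+\lambda-1\big)\le E_k .
\]
So it suffices to bound $\phi(m):=\lambda m^{p-1}/(\log m+\lambda-1)$ on $[m_*,r]$. The function $\log\phi$ is convex in $\log m$, so the maximum is attained at an endpoint. Finally, $\phi(m_*)\le\lambda m_*^{p-1}\to0$ and $\phi(r)\to r^{p-1}$.
\end{proof}

Near $\mb_k=1$ we need an additive estimate. Since $p>1$, we can fix $u_0\in(0,1/2)$ and $c_0>0$ such that
\begin{equation}\label{u0}
(1-u)^p+u^p\le1-u-c_0u\qquad\text{for }0\le u\le u_0 .
\end{equation}
Call the step $k$ \emph{frozen} if $\mb_k>1-u_0$. By Lemma \ref{lem-spread}, there is $\theta<1$ depending only on $p$ such that, for large $N$,
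\begin{equation}\label{notfrozen}
\frac\lambda gA_k\le\theta E_k\qquad\text{if $k$ is not frozen.}
\end{equation}

\begin{lem}\label{lem-frozen}
There is a sequence $\xi_N\to\infty$, independent of the plan, such that every frozen step $k\ge1$ satisfies
\begin{gather}
2^{-p}\le\Pi_k\le\mb_k,\qquad E_k\ge\lambda\Pi_k-e^{-c_0\lambda},\label{frozen1}\\
E_1+\dots+E_k\ge\lambda\mb_k+\xi_N.\label{frozen2}
\end{gather}
\end{lem}

\begin{proof}
Write $\mb_k=1-u$. By \eqref{u0},
\[
2^{-p}\le\Pi_k\le(1-u)^p+u^p\le\mb_k-c_0u .
\]
Let $\nu$ be a probability measure which gives mass at most $c$ to each site. Project $\mu_k$ and $\nu$ on the partition formed by the heaviest site of $\mu_k$ and its complement. Using $(1-u)\log(1-u)\ge-u$, we get
\begin{equation}\label{binary}
H(\mu_k|\nu)\ge\mb_k\log\frac1c-u+u\log u .
\end{equation}
With $\nu=K*\mu_{k-1}$ and $c=e^{-\lambda}$, \eqref{window} gives
\[
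E_k-\lambda\Pi_k\ge c_0\lambda u-u+u\log u\ge-e^{-c_0\lambda},
\]
where the last step minimizes over $u$. This proves \eqref{frozen1}.

Convolution with $K$ does not increase the largest site mass. Hence, for every $k\ge1$, the site masses of $K_k*\rho_0^N$ are at most $\eps_Ne^{-\lambda}$, where
\[
\eps_N:=\sup_x\int e^{-|x-[y]|^2/2h}\dd\rho_0(y)
\le\sup_x\rho_0\big(B(x,h^{1/4}+\sqrt d\,\delta)\big)+e^{-1/(2\sqrt h)} .
\]
We have $\eps_N\le1$, and $\eps_N\to0$ because $\rho_0$ is absolutely continuous. Apply \eqref{binary} with $\nu=K_k*\rho_0^N$, and \eqref{window} with $j=0$. Since $\mb_k\ge1/2$ and $-u+u\log u\ge-1$, we obtain \eqref{frozen2} with $\xi_N=\frac12\log(1/\eps_N)-1$.
\end{proof}

The next lemma provides the competitor responsible for the collapse.

\begin{lem}\label{lem-pinned}
Let $n=\lceil\sqrt N\rceil$. For large $N$ there is $\pi^N\in\A^N$ whose marginals at the steps $n,\dots,N-1$ are the Dirac mass at $0$, and such that
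\[
\E^N(\pi^N)\le(N-n)\lambda+C\sqrt N .
\]
\end{lem}

\begin{proof}
Draw $x_0$ from $\rho_0^N$, and condition the walk started at $x_0$ on the event $x_n=\dots=x_{N-1}=0$. This event has probability $\delta^dK_n(x_0)(\delta^dK(0))^{N-1-n}$. By Lemma \ref{lem-kernel}, the energy of the resulting plan is
\[
(N-n)\lambda+\frac d2\log n+\frac1{2nh}\int|x|^2\dd\rho_0^N+o(1).
\]
The second moments of $\rho_0^N$ are bounded, and $nh\ge T/\sqrt N$.
\end{proof}

\subsection{The $\Gamma$-limit at measures of finite energy}

\begin{thm}\label{thm-local}
Let $Q\in\A$ with $\E(Q)<\infty$.
\begin{itemize}
\item[(i)] If $g_N/\lambda_N$ is bounded, then {\rm(C2)} and {\rm(C3)} hold at $Q$.
\item[(ii)] If $g_N/\lambda_N\to\infty$, there are plans converging to $Q$ along which $\J^N\to-\infty$.
\end{itemize}
\end{thm}

\begin{proof}
We first construct $\gamma^N\to Q$ with $\E^N(\gamma^N)\le\E(Q)$. By Lemma \ref{lem-kernel} and Skorokhod's representation theorem, the walks $S^N$ can be realized on one probability space, with measure $\mathbb P$, so that they converge almost surely in $\Omega$ to a Brownian motion $B$. Let $Y$ be an independent variable with law $\rho_0$, and put
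\[
\mathbb P':=\frac{\mathrm dQ}{\mathrm dW}(Y+B)\,\mathbb P .
\]
Under $\mathbb P'$, the path $Y+B$ has law $Q$, so $Y$ still has law $\rho_0$. Let $\gamma^N\in\A^N$ be the law of $([Y]+S^N(kh))_k$ under $\mathbb P'$. The law of the same vector under $\mathbb P$ is $W^N$. Therefore $\E^N(\gamma^N)\le H(\mathbb P'|\mathbb P)=\E(Q)$. Since $\mathbb P'\ll\mathbb P$, we also have $\gamma^N\to Q$.

(i) For these plans, Lemma \ref{lem-compact} and Fatou's lemma give
\[
\liminf_N\int_0^{T-h}\!\!\int(\rho^N)^p\ge\int_0^T\!\!\int\rho^p .
\]
As $G$ is continuous, (C3) follows.

For (C2), consider any plans of finite energy converging to $Q$. We claim that $\max_k\mb_k\to0$. If not, along a subsequence, some marginal $\mu^N_{k_N}$ has an atom of mass at least $r>0$, with $k_Nh\to t$. By \eqref{margconv} and tightness, $Q_t$ would have an atom, contradicting $\E(Q)<\infty$. So Lemma \ref{lem-spread} applies with $r$ and $\eps$ arbitrarily small. Since $g/\lambda$ is bounded, $\sum_kA_k\le o(1)\E^N$, and Proposition \ref{prop-liminf} gives (C2).

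(ii) Let $\gamma^N$ be the plans constructed above, and set
\[
w:=\max\big((2\lambda/g)^{1/(p-1)},N^{-1/2}\big),\qquad \widetilde\gamma^N:=(1-w)\gamma^N+w\pi^N .
\]
Then $w\to0$, so $\widetilde\gamma^N\to Q$. At the steps $n,\dots,N-1$, the origin carries mass at least $w$. By convexity of the entropy, Lemma \ref{lem-pinned} and the bound $gw^{p-1}\ge2\lambda$,
\begin{align*}
\J^N(\widetilde\gamma^N)&\le\E(Q)+\sup G+w\big((N-n)\lambda+C\sqrt N\big)-(N-n)gw^p\\
&\le\E(Q)+\sup G-w\big((N-n)\lambda-C\sqrt N\big).
\end{align*}
This tends to $-\infty$ because $w\ge N^{-1/2}$.
\end{proof}

\subsection{The sharp threshold}

Theorem \ref{thm-local}(i) does not give convergence of the minima, because discrete minimizers may have unbounded energy. The main theorem says when they do.

\begin{thm}\label{thm-cfl}
Let $L(s)=-\kappa s^p$ with $\kappa>0$ and $p>1$, let $G$ be bounded and continuous, and assume \eqref{resol}.
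\begin{itemize}
\item[(i)] If $\limsup(g_N-\lambda_N)<0$, then $p<1+2/d$ and the scheme converges.
\item[(ii)] If $\liminf(g_N-\lambda_N)>0$, then
\[
V^N=-(1+o(1))\,N(g_N-\lambda_N)\longrightarrow-\infty,
\]
and all plans with $\J^N(\gamma^N)\le V^N+o(N)$ satisfy
\[
\frac1N\sum_{k=1}^{N-1}\mb_k\longrightarrow1 .
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Choose $\zeta>0$ with $g\le\lambda-\zeta$ for large $N$. By \eqref{gvslambda}, $L$ is subcritical. It suffices to prove (C1). Indeed, by (C1) and Lemma \ref{lem-compact}, a sequence with $\J^N$ bounded above can only converge to a measure of finite energy, where Theorem \ref{thm-local}(i) gives (C2). That theorem also gives (C3) when $\E(Q)<\infty$. When $\E(Q)=\infty$, sampling $Q$ at the times $kh$ and rounding to the lattice gives (C3).

So let $\J^N(\gamma^N)\le C$, with $N$ large. At a step which is not frozen, \eqref{notfrozen} and $g\le\lambda$ give
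\begin{equation}\label{good}
E_k-A_k\ge(1-\theta)E_k .
\end{equation}
At a frozen step, $A_k\le g\Pi_k$, so \eqref{frozen1} gives
\[
E_k-A_k\ge\zeta\Pi_k-e^{-c_0\lambda}\ge2^{-p-1}\zeta .
\]
With $c_1:=\min(1-\theta,2^{-p-1}\zeta)$, we thus have $E_k-A_k\ge c_1\min(1,E_k)$ at every step. Consequently
\[
D_N:=\sum_{k=1}^N(E_k-A_k)\ge c_1\E^N_\flat(\gamma^N),
\]
and all terms of this sum are nonnegative. Take $M$ with $\eta_M\le c_1/2$ in \eqref{lower}. We get $\J^N(\gamma^N)\ge\frac12D_N-C'$, so $D_N$ is bounded above.

Suppose that there is a frozen step, and let $j\ge1$ be the first one. Apply \eqref{good} to the steps $k<j$, and write $E_j=(E_j-A_j)+A_j$. Since $A_j\le\lambda\Pi_j\le\lambda\mb_j$, we obtain
\[
E_1+\dots+E_j\le\frac{D_N}{1-\theta}+\lambda\mb_j .
\]
Comparing with \eqref{frozen2} gives $\xi_N\le D_N/(1-\theta)$, which is impossible for large $N$. Hence no step is frozen. Summing \eqref{good} then gives $\E^N(\gamma^N)\le D_N/(1-\theta)$, which proves (C1).

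(ii) For large $N$, every step of every plan of finite energy satisfies
\[
E_k\ge\lambda\Pi_k-e^{-c_0\lambda}-\lambda m_*^{p-1}=\lambda\Pi_k-o(1).
\]
For frozen steps this follows from \eqref{frozen1}. For the others it follows from \eqref{notfrozen}, since the sites of mass at most $m_*$ contribute at most $m_*^{p-1}$ to $\Pi_k$. As $\Pi_k\le\mb_k^{\,p-1}$ and $g>\lambda$,
\begin{equation}\label{collapse}
\J^N(\gamma)\ge-(g-\lambda)\sum_{k=1}^{N-1}\mb_k^{\,p-1}-o(N),
\end{equation}
uniformly in $\gamma$. On the other hand, Lemma \ref{lem-pinned} gives
\[
V^N\le\J^N(\pi^N)\le-(N-n)(g-\lambda)+C\sqrt N .
\]
Since $\mb_k\le1$ and $g-\lambda$ is bounded away from $0$, these two bounds give the asymptotics of $V^N$. If $\J^N(\gamma^N)\le V^N+o(N)$, then \eqref{collapse} forces the average of $\mb_k^{\,p-1}$ to tend to $1$. The average of $\mb_k$ then tends to $1$ as well.
\end{proof}

\begin{coro}\label{coro-cfl}
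Let $L(s)=-\kappa s^p$ with $\kappa>0$ and $0<\alpha=d(p-1)<2$, and let $G$ be bounded and continuous. Suppose that $\delta\to0$ and
\[
\frac{h}{\delta^\alpha\log(1/\delta)}\to c\in(0,\infty),\qquad\text{and put}\qquad c_*:=\frac{d(2-\alpha)}{2\kappa}.
\]
If $c<c_*$, the scheme converges. If $c>c_*$, then $V^N\to-\infty$, although $V$ is finite and the $\Gamma$-limit equals $\J(Q)$ at every $Q$ of finite energy.
\end{coro}

\begin{proof}
Condition \eqref{resol} holds for large $N$ because $\alpha<2$. Moreover
\[
g\sim\kappa c\log\frac1\delta,\qquad \lambda\sim d\Big(1-\frac\alpha2\Big)\log\frac1\delta .
\]
Apply Theorems \ref{thm-cfl} and \ref{thm-local}(i). Finally, $-\infty<V\le\J(W)<\infty$ by Lemma \ref{lem-lower}.
\end{proof}

\begin{rem}
The window between \eqref{resol} and the CFL condition closes exactly at the critical exponent of the continuous problem. If $p\ge1+2/d$, then \eqref{gvslambda} places every choice of steps satisfying \eqref{resol} in case (ii) of both theorems, for every $\kappa>0$. At $p=1+2/d$ and for small $\kappa$, this is a failure of the scheme alone. Indeed, \cite[Lemma 4.1]{BCDN} and its proof give $\iint|\nabla\sqrt\rho|^2\le C(1+\E(Q))$. Combined with the Gagliardo--Nirenberg inequality $\int\rho_t^{1+2/d}\le C\int|\nabla\sqrt{\rho_t}|^2$, this shows that $V>-\infty$.
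\end{rem}

\end{document}
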